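\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\title{\LARGE\bf Lossless Rounding for Landmark Selection in Robot Visual Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to choose the landmarks that a robot tracks, in the linearized bearing model with the landmark positions marginalized. Assume that the distance from the camera to each landmark varies by a bounded factor while it is tracked. We prove that every fractional selection is dominated, in the positive-semidefinite order, by an unweighted subset with few additional features. If all features are seen in the same frames, a constant number of additional features suffices, whatever the horizon, the budget, the prior and the conditioning of the scene. If features enter and leave the view, have contiguous tracks and have fixed-point coordinates, the number added per frame is polylogarithmic in the track length, the number of features per frame and the dynamic range of the data. It does not depend on the length of the mission. With these spare features, a deterministic polynomial-time method matches the optimal subset for the variance, the entropy or the worst-direction error. Explicit scenes show that none of the three assumptions can be dropped. The bounds are asymptotic and their constants are large.
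\end{abstract}

\section{Introduction}

A robot that navigates with a camera detects more features than it can afford to track. It must keep a small subset, and the accuracy of its estimated trajectory depends on which one. Finding the best subset is a combinatorial problem, but the problem becomes convex if each feature may be kept with a weight between zero and one. We ask how many additional features are needed to turn such weights into a true subset without losing any information.

In \cite{carlone}, Carlone and Karaman formulate feature selection over a prediction horizon and study the greedy method and the convex relaxation. In \cite{mousavi}, Mousavi and Motee ask for a scalable algorithm with guarantees for general monotone estimation measures. They draw $O(n\log n/\epsilon^2)$ features by leverage scores, where the state dimension $n$ is proportional to the horizon. With probability at least $1/4$, the sample retains a fraction $(1-\epsilon)/(4\bar\chi)$ of the information of all features, for a number $\bar\chi$ that is not estimated there. The probability is improved in \cite{pandey}. In \cite{vafaee}, the authors point out that this sample size exhausts the candidates in practice and that the guarantee is not relative to the optimal subset. They give bounds for the greedy method that depend on the spectra of the information matrices.

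Stronger results are available for general matrices. For rank-one summands, a fractional design of size $q\ge 5n/\epsilon^2$ can be rounded with relative loss $3\epsilon$ \cite{allenzhu}. It can be rounded with no loss by adding $O(n+\sqrt{nq})$ summands \cite{lauzhou}, and the dependence on $n$ is unavoidable. For arbitrary rank, weighted sparsifiers have size $O(n/\epsilon^2)$ \cite{silva}, and an instance-dependent parameter times logarithms can replace $n$ \cite{basu}. Recent algorithms for the Kadison--Singer problem also round summands of higher rank \cite{jss,kathuria}, with error bounds that scale as the square root of the size of the largest summand.

In this paper, we show that the information matrices of a camera can be rounded far more accurately than general ones. Suppose that each range varies by at most a fixed factor along its track. When all tracks coincide, $O(1)$ additional features give a rounding with no loss. For contiguous tracks, and integer data whose local size and dynamic range are at most $M$, the number is $O(\log^3M)$ if all tracks start together, and $O(\log^8M)$ per frame in general. If $K$ denotes this number, a strict budget $q>K$ is met within a factor $q/(q-K)$ of the optimal variance. For coinciding tracks, this gives a polynomial-time approximation scheme for all budgets and horizons. We know of no earlier lossless rounding for this problem whose cost is sublinear in the horizon. Under the same assumptions, we also obtain weighted sparsifiers that avoid both the factor $n$ and the rate $1/\epsilon^2$.

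Our starting point is that eliminating a landmark involves only a $3\times3$ block. By the Cauchy--Binet formula, all ill-conditioning of this block is collected in one scalar per feature. What remains is a positive, rapidly converging series of simple functions of the landmark position. It is therefore enough to match a few moments of a point cloud in $\R^3$. Summaries of landmarks by a few coefficients appear in \cite{frey}, for sensor models whose marginalizing operator does not depend on the landmark. We also borrow near- and far-field expansions from the multipole method \cite{greengard}, moment matching from \cite{tchakaloff,beckfiala}, a discrepancy argument from \cite{bohus}, and a determinant potential from online row selection \cite{cmp,wy}.

Section \ref{sec:problem} states the problem, and Section \ref{sec:model} gives the model and the assumptions. Section \ref{sec:main} contains the algorithm and its guarantees. Section \ref{sec:tests} describes three scenes that limit every rounding method, and Section \ref{sec:conc} concludes. All proofs are in the appendix.

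\noindent{\it Notations and Preliminaries:} The positive-semidefinite order is $\preceq$, and $\pm X\preceq Y$ means $-Y\preceq X\preceq Y$. The matrix $[y]_\times$ maps $v$ to $y\times v$, and $e_1,e_2,e_3$ is the standard basis of $\R^3$. The space of polynomials on $\R^3$ of degree at most $k$ is $\cP_k$, and $\phi_k(y)$ is the vector of its $\binom{k+3}{3}$ monomials. We write $z(S)=\sum_{f\in S}z_f$, and call $z_f$ \emph{fractional} if $0<z_f<1$. A maximum over an empty set is zero. All constants in $O(\cdot)$ below are absolute.

\section{Problem Statement}\label{sec:problem}

The camera takes frames $\tau=0,\dots,T$. The stacked state has dimension $n$ and an arbitrary prior information matrix $\bar\bH\succ0$, which accounts for the motion model. There is a set $\Theta$ of $N$ candidate features, of which those in $\Theta_\tau$ are seen in frame $\tau$. Feature $f$ contributes a matrix $\bH^f\succeq0$. For $\Phi\subseteq\Theta$ and $z\in[0,1]^\Theta$, put
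\[
\bH(\Phi)=\bar\bH+\sum_{f\in\Phi}\bH^f,\qquad \bH(z)=\bar\bH+\sum_{f\in\Theta}z_f\bH^f .
\]
Let $\rho$ be continuous and monotone decreasing, so that $X\preceq Y$ implies $\rho(X)\ge\rho(Y)$. The feature selection problem is to minimize $\rho(\bH(\Phi))$ under one of the budgets
\begin{align}
|\Phi|&\le q, \label{eq:total}\\
|\Phi\cap\Theta_\tau|&\le q\quad\text{for every }\tau. \label{eq:frame}
\end{align}
Budget \eqref{eq:total} is that of \cite{carlone,mousavi}. Budget \eqref{eq:frame} suits a long mission, where a lost feature frees its slot. The \emph{relaxation} minimizes $\rho(\bH(z))$ subject to $z(\Theta)\le q$, or to $z(\Theta_\tau)\le q$ for every $\tau$.

\begin{definition}
A set $\Phi$ is a \emph{lossless rounding} of $z$ if $\bH(\Phi)\succeq\bH(z)$. Its \emph{total overhead} is $|\Phi|-z(\Theta)$, and its \emph{frame overhead} is $\max_\tau\big(|\Phi\cap\Theta_\tau|-z(\Theta_\tau)\big)$.
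\end{definition}

This property involves neither the prior nor the measure $\rho$. Our goal is to compute a lossless rounding with small overhead for every $z$.

\section{Model for the Vision System}\label{sec:model}

\subsection{Camera Model}

Let $p_\tau\in\R^3$ be the planned camera center and $y_f\in\R^3$ the predicted position of feature $f$. The \emph{track} $I_f$ is the set of frames that see $f$, and $d_{f\tau}=\|y_f-p_\tau\|>0$ is the range for $\tau\in I_f$. We consider information matrices of the form
\begin{equation}\label{eq:model}
h_f(\bx):=\bx^\top\bH^f\bx=\sigma_f^{-2}\min_{v\in\R^3}\sum_{\tau\in I_f}d_{f\tau}^{-2\kappa}\,\big\|F_\tau(y_f)\bx-(y_f-p_\tau)\times v\big\|^2 .
\end{equation}
Here $\sigma_f>0$ is the noise level, $\kappa\in\{1,2\}$ is fixed, and $F_\tau(y)$ is any $3\times n$ matrix with entries in $\cP_2$. The minimum over $v$ is the Schur complement that eliminates the landmark. As in \cite{mousavi}, every candidate can be triangulated, which means that its bearings are not all parallel.

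Two instances of \eqref{eq:model} are of interest. The \emph{position model} of \cite{carlone,mousavi} has $\kappa=1$ and $F_\tau(y)\bx=(y-p_\tau)\times x_\tau$, where $x_\tau$ is the position component of $\bx$ in frame $\tau$. Bundle adjustment with unknown orientations and isotropic angular noise has $\kappa=2$ and
\[
F_\tau(y)\bx=(y-p_\tau)\times\big(x_\tau+\vartheta_\tau\times(y-p_\tau)\big),
\]
where $\vartheta_\tau$ is the rotation component.

\subsection{Assumptions on the Tracks}

\begin{assumption}[bounded change of range]\label{as:range}
There is $\Lambda\ge1$ with $d_{f\tau}\le\Lambda d_{f\tau'}$ for all $f$ and all $\tau,\tau'\in I_f$.
\end{assumption}

\begin{assumption}[contiguous tracks]\label{as:interval}
Every $I_f$ is an interval of frames.
\end{assumption}

\begin{assumption}[finite precision]\label{as:precision}
All $y_f$ and $p_\tau$ lie in $\Z^3$. A number $M\ge2$ bounds the ranges $d_{f\tau}$ for $\tau\in I_f$, the lengths $|I_f|$, the counts $|\Theta_\tau|$ and the ratios $\sigma_f/\sigma_g$. We put $\ell=\lfloor\log_2M\rfloor+1$.
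\end{assumption}

Assumption \ref{as:range} holds for a tracker that tolerates a limited change of scale. It does not compare the depths of different features. Assumption \ref{as:precision} says that coordinates are stored in fixed point, and it does not bound $N$ or $T$. We do not require the features to be well spread, or any matrix to be well conditioned.

\subsection{Estimation Measures}

Following \cite{mousavi}, we use the variance $\rho_v(X)=\mathrm{Tr}(X^{-1})$, the entropy $\rho_e(X)=-\log\det X$ and the spectral variance $\rho_\lambda(X)=\lambda_{\min}(X)^{-1}$. All three are convex and monotone decreasing, so their relaxations are convex programs.

\section{Feature Selection via Moment Matching}\label{sec:main}

\subsection{Cells and Moments}

A \emph{group} is a set of features whose tracks contain a common frame. Within a group, we shift time and space so that this frame has index $0$ and $p_0=0$. If the tracks start together, we take their first frame.

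\begin{definition}
A subset $A$ of a group is a \emph{cell} if there are numbers $\beta_\tau>0$ and a function $\alpha$, either $\alpha(y)=1$ or $\alpha(y)=\|y\|^2$, such that
\begin{equation}\label{eq:cell}
\tfrac14\alpha(y_f)\beta_\tau\le d_{f\tau}^2\le\alpha(y_f)\beta_\tau\qquad(f\in A,\ \tau\in I_f).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:cells}
Under Assumption \ref{as:range}, a group whose tracks coincide can be partitioned into $O(\Lambda^3)$ cells. Under Assumptions \ref{as:range} and \ref{as:precision}, any group can be partitioned into $O(\Lambda^3\ell)$ cells with $1\le\beta_\tau\le M^2$.
\end{lemma}

For a feature in a cell $A$, define
\[
\omega_f=\sigma_f^{-2}\alpha(y_f)^{-\kappa},\qquad
\Delta_f=\det\Big(\alpha(y_f)^{\kappa}\sum_{\tau\in I_f}d_{f\tau}^{-2\kappa}[y_f-p_\tau]_\times^\top[y_f-p_\tau]_\times\Big),\qquad c_f=\frac{\omega_f}{\Delta_f}.
\]
Triangulability gives $\Delta_f>0$. The \emph{moment space} $V_j$ is the space of functions on $A$ spanned by the constant function and by
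\[
f\mapsto c_f\,\alpha(y_f)^{-j}P(y_f),\qquad P\in\cP_{2j+10}.
\]
We have $V_j\subseteq V_{j+1}$ and $\dim V_j\le n_j:=\binom{2j+13}{3}+1$. We also use the exponentially decaying sequences
\[
\gamma_j=\binom{j+7}{7}\Big(\frac34\Big)^j,\qquad \bar\gamma_k=\sum_{j>k}\gamma_j .
\]
Let $R_f=I_f\times\{1,2,3\}$ index the scalar measurements of $f$.

\begin{lemma}\label{lem:expand}
Fix a cell and a vector $\bx$. For the four-element sets $J$ of measurement indices, there are polynomials $G_J\in\cP_5$ and functions $u_{J,j}\in V_j$ such that every feature of the cell satisfies
\begin{equation}\label{eq:expand}
h_f(\bx)=\sum_{J\subseteq R_f,\ |J|=4}\ \sum_{j\ge0}u_{J,j}(f).
\end{equation}
Moreover, $u_{J,0}(f)=c_fG_J(y_f)^2$, and $0\le u_{J,j}(f)\le\gamma_ju_{J,0}(f)$ whenever $J\subseteq R_f$.
\end{lemma}

The spaces $V_j$ do not depend on $\bx$, and the bounds $n_j$ do not depend on the horizon.

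\subsection{Rounding Algorithm}

The basic operation is to \emph{match} $s$ linear functions of $z$. While more than $s$ coordinates are fractional, we choose $s+1$ of them and a nonzero direction, supported on them, along which the $s$ functions are constant. We move until a coordinate reaches $0$ or $1$. In the end, the functions have their original values and at most $s$ coordinates are fractional. To match $V_j$ is to match $\sum_fz_fu(f)$ for all $u$ in a basis of $V_j$.

If the tracks coincide, we match $V_j$ for decreasing $j$. Before each step, we raise the fractional weights slightly to pay for the tail of \eqref{eq:expand}.

If the tracks differ, each set $J$ in \eqref{eq:expand} involves its own subset of features, and the moments of these subsets cannot all be matched exactly. We pay for the errors with a \emph{reserve} $Z$ of features that are rounded up. The following lemma is the main technical step.

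\begin{lemma}\label{lem:key}
Let Assumptions \ref{as:range}--\ref{as:precision} hold. Given a group $\cG$, a vector $z\in[0,1]^{\cG}$ and $\eta\in(0,1]$, one can compute $Z\subseteq\cG$ and $\xi\in\{0,1\}^{\cG\setminus Z}$ such that
\begin{gather}
\pm\sum_{f\in\cG\setminus Z}(\xi_f-z_f)\bH^f\preceq\eta\sum_{g\in Z}(1-z_g)\bH^g, \label{eq:keyA}\\
\sum_{g\in Z}(1-z_g)\le\frac{K_0}{\eta},\qquad
\Big|\sum_{f\in(\cG\setminus Z)\cap\Theta_\tau}(\xi_f-z_f)\Big|\le K_0\quad\text{for every }\tau. \label{eq:keyB}
\end{gather}
Here $K_0=O(\Lambda^3\ell^7)$. If the tracks of $\cG$ start together, then $K_0=O(\Lambda^3\ell^3)$.
\end{lemma}

Algorithm \ref{alg:round} collects these steps.

\begin{algorithm}[h]
\caption{Lossless Rounding}\label{alg:round}
\begin{algorithmic}
\State \textbf{input:} centers $p_\tau$, features $(y_f,I_f,\sigma_f)$, weights $z\in[0,1]^\Theta$
\If{all tracks coincide}
  \State let $k\ge0$ be the least integer with $\bar\gamma_k\le1/N$
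  \For{each cell}
    \For{$j=k$ down to $0$}
      \State replace each fractional $z_f$ of the cell by $\min\{1,z_f+\bar\gamma_j\}$, and then match $V_j$
    \EndFor
  \EndFor
  \State \Return $\Phi=\{f:z_f>0\}$
\Else
  \State partition $\Theta$ into groups as in Appendix D
  \State apply Lemma \ref{lem:key} to each group with $\eta=1$
  \State \Return the union $\Phi$ of the sets $Z\cup\{f:\xi_f=1\}$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{remark}
The algorithm uses neither $\bar\bH$ nor the matrices $F_\tau$. For given $z$ and $\kappa$, one subset is lossless for every prior and every choice of state variables allowed by \eqref{eq:model}.
\end{remark}

\subsection{Performance Guarantee}

\begin{theorem}\label{thm:main}
For every $z\in[0,1]^\Theta$, Algorithm \ref{alg:round} returns a lossless rounding of $z$ in each of the following cases.
\begin{enumerate}
\item[(i)] Assumption \ref{as:range} holds and all tracks coincide. Both overheads are $O(\Lambda^3)$.
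\item[(ii)] Assumptions \ref{as:range}--\ref{as:precision} hold and all tracks start in the same frame. Both overheads are $O(\Lambda^3\ell^3)$.
\item[(iii)] Assumptions \ref{as:range}--\ref{as:precision} hold. The frame overhead is $O(\Lambda^3\ell^8)$. The total overhead is $O(\nu\Lambda^3\ell^7)$, where $\nu$ is the largest number of pairwise disjoint tracks.
\end{enumerate}
\end{theorem}

Case (i) allows arbitrary real data. Case (ii) describes a robot that chooses among the features in its current image and follows each until it is lost. Case (iii) covers missions of any length.

\begin{theorem}\label{thm:perf}
In any case of Theorem \ref{thm:main}, let $K$ be its bound on the total overhead under budget \eqref{eq:total}, or on the frame overhead under budget \eqref{eq:frame}. Let $\Phi^*$ be an optimal subset for $\rho$, and let $z^*$ solve the relaxation.
\begin{enumerate}
\item[(a)] The rounding $\Phi$ of $z^*$ exceeds the budget by at most $K$, and $\rho(\bH(\Phi))\le\rho(\bH(\Phi^*))$.
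\item[(b)] If $q>K$, the rounding $\Phi$ of $(1-K/q)z^*$ meets the budget, and
\[
\frac{\rho(\bH(\Phi))}{\rho(\bH(\Phi^*))}\le\frac{q}{q-K}\quad(\rho=\rho_v,\rho_\lambda),\qquad
\rho(\bH(\Phi))-\rho(\bH(\Phi^*))\le n\log\frac{q}{q-K}\quad(\rho=\rho_e).
\]
\item[(c)] Let $N'=N$ under \eqref{eq:total} and $N'=\max_\tau|\Theta_\tau|$ under \eqref{eq:frame}. If $K<q\le N'$, the rounding $\Phi$ of the constant vector $(q-K)/N'$ meets the budget, and
\[
\bH(\Phi)\succeq\frac{q-K}{N'}\,\bH(\Theta).
\]
\end{enumerate}
\end{theorem}

Part (c) is a deterministic counterpart of \cite[Theorem 1]{mousavi} that requires no convex program. No factor above $q/N'$ is possible in general, as identical features and a weak prior show.

In case (i) with $\Lambda$ fixed, one can use part (b) when $q\ge3K/\epsilon$ and enumerate all feasible subsets otherwise. This is a polynomial-time approximation scheme for $\rho_v$, $\rho_\lambda$ and $\exp(\rho_e/n)$, with no relation required between $q$ and $n$. An approximate $z^*$ suffices, since Theorem \ref{thm:main} applies to every $z$.

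If reweighting is allowed, the same method approximates the full visual information from both sides.

\begin{theorem}\label{thm:sparse}
In any case of Theorem \ref{thm:main} and for every $\epsilon\in(0,1)$, there are weights $w_f\ge0$ with
\[
(1-\epsilon)\sum_{f\in\Theta}\bH^f\preceq\sum_{f\in\Theta}w_f\bH^f\preceq(1+\epsilon)\sum_{f\in\Theta}\bH^f .
\]
In case (i), only $O(\Lambda^3\log^3(2/\epsilon))$ weights are nonzero. In cases (ii) and (iii), each frame sees only $O(\Lambda^3\ell^9/\epsilon)$ features of nonzero weight.
\end{theorem}

\subsection{Time-Complexity Analysis}

We count operations on real numbers. The algorithm never forms an $n\times n$ matrix. The numbers $\beta_\tau$ and $c_f$, and the constant-size matrices of Appendix C, take $O(\sum_f|I_f|)$ operations. Matching $s$ functions takes $O(s^3)$ operations for each coordinate that becomes integral.

In case (i), $s=O(\log^3(2N))$, so the total is $O(NT)+N\,\mathrm{polylog}(N)$. In the other cases, every matching step has $s<N$, and the total is $O(\sum_f|I_f|)+\mathrm{poly}(N)$. For comparison, the leverage scores in \cite{mousavi} are computed in $O(NT^3)$ operations. Parts (a) and (b) of Theorem \ref{thm:perf} also require solving the relaxation.

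\section{Test Cases}\label{sec:tests}

We examine three scenes analytically. Each has $N\ge2$ features in the position model, with $\sigma_f=1$, and a frame that sees all of them.

\noindent{\it (a) Interrupted tracks:} Let $p_0=0$, $p_1=\dots=p_N=e_1$, $y_f=fe_2$ and $I_f=\{0,f\}$ for $f=1,\dots,N$. Assumptions \ref{as:range} and \ref{as:precision} hold with $\Lambda=2$ and $M=2N$.

\noindent{\it (b) A row of landmarks:} Let $y_f=(4f,0,0)$. The camera visits the $2N$ points $(4g,\pm1,0)$, $g=1,\dots,N$, and always sees every feature. All assumptions hold with $\Lambda=M=4N$.

\noindent{\it (c) Nearly parallel bearings:} Let $p_0=e_3$, $p_1=\dots=p_{N+1}=0$, $y_f=(4^N,4^{N-f},0)$ and $I_f=\{0,\dots,f+1\}$. All assumptions hold with $\Lambda=2$ and $M=2\cdot4^N$.

\begin{theorem}\label{thm:lower}
In each scene, the only lossless rounding of the constant vector $1/2$ is $\Theta$. Both overheads therefore equal $N/2$.
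\end{theorem}

By (a), the overhead can be linear in the horizon if tracks are not contiguous. By (b), it must grow at least linearly in $\Lambda$, even in case (i). By (c), it must grow at least as $\log M$ in cases (ii) and (iii). Thus the constant bound of case (i) cannot extend to tracks that end at different times.

\section{Conclusion and Discussion}\label{sec:conc}

For bounded changes of range, the gap between feature selection and its convex relaxation is a constant number of features when the tracks coincide. For contiguous tracks with finite-precision data, it is a polylogarithmic number per frame. Neither bound involves the state dimension or the budget.

The constants in our proofs are large, and we do not claim useful numerical bounds at the budgets of present trackers. The correct exponents of $\Lambda$ and $\log M$ remain open between Theorems \ref{thm:main} and \ref{thm:lower}. As in \cite{carlone,mousavi}, all statements concern information matrices evaluated at the planned poses and predicted tracks.

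\section*{Appendix}

\subsection*{Appendix A: Proof of Lemma \ref{lem:cells}}

Put $D_f=\max_{\tau\in I_f}\|p_\tau\|$, which is positive by triangulability. If the tracks coincide, so do these numbers. Under Assumption \ref{as:precision}, they lie in $[1,2M]$. It is therefore enough to partition the features with $D/2<D_f\le D$ into $O(\Lambda^3)$ cells, for a given $D$.

If $\|y_f\|\ge3D$, then $d_{f\tau}/\|y_f\|\in[2/3,4/3]$ on the track. These features form one cell, with $\alpha(y)=\|y\|^2$ and $\beta_\tau=16/9$.

Partition the remaining features by a grid of cubes of diameter $D/(4\Lambda)$. Only $O(\Lambda^3)$ cubes meet the ball of radius $3D$. Since $\|p_\tau\|\le d_{f\tau}+d_{f0}$, some range of $f$ is at least $D_f/2$. By Assumption \ref{as:range}, all its ranges are at least $D/(4\Lambda)$. Two features of one cube that are both seen in frame $\tau$ thus satisfy
\[
d_{g\tau}\le d_{f\tau}+D/(4\Lambda)\le2d_{f\tau}.
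\]
Hence \eqref{eq:cell} holds with $\alpha=1$ and with $\beta_\tau$ equal to the largest $d_{g\tau}^2$ among the features of the cube seen in frame $\tau$. Under Assumption \ref{as:precision}, both choices of $\beta_\tau$ lie in $[1,M^2]$.

\subsection*{Appendix B: Proof of Lemma \ref{lem:expand}}

For $i=(\tau,k)$, let $a_i(y)^\top$ be row $k$ of $\beta_\tau^{-\kappa/2}[y-p_\tau]_\times$, and let $b_i(y)$ be entry $k$ of $\beta_\tau^{-\kappa/2}F_\tau(y)\bx$. Their degrees in $y$ are at most $1$ and $2$. Put
\[
\zeta_i(y)=1-\frac{\|y-p_\tau\|^2}{\alpha(y)\beta_\tau},\qquad t_{fi}=(1-\zeta_i(y_f))^{-\kappa}\quad(i\in R_f).
\]
Then $\alpha\zeta_i\in\cP_2$. For $i\in R_f$, \eqref{eq:cell} gives $0\le\zeta_i(y_f)\le3/4$, so $1\le t_{fi}\le16$. With $a_i$ and $b_i$ evaluated at $y_f$,
\begin{equation}\label{eq:rows}
h_f(\bx)=\omega_f\min_v\sum_{i\in R_f}t_{fi}(b_i-a_i^\top v)^2,\qquad
\Delta_f=\det\sum_{i\in R_f}t_{fi}a_ia_i^\top .
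\end{equation}
By the Schur complement formula, the minimum equals $\Delta_f^{-1}$ times the determinant of the $4\times4$ matrix $\sum_{i\in R_f}t_{fi}(a_i^\top,b_i)^\top(a_i^\top,b_i)$. Let $G_J(y)$ be the determinant with rows $(a_i(y)^\top,b_i(y))$, $i\in J$. Then $G_J\in\cP_5$, and the Cauchy--Binet formula gives
\[
h_f(\bx)=c_f\sum_{J\subseteq R_f,\ |J|=4}G_J(y_f)^2\prod_{i\in J}(1-\zeta_i(y_f))^{-\kappa}.
\]
Expand the product as a power series in the $\zeta_i$, and let $S_{J,j}(y)$ be its homogeneous part of degree $j$. The coefficients of this part are nonnegative and sum to $\binom{j+4\kappa-1}{j}\le\binom{j+7}{7}$. Therefore $S_{J,0}=1$, and $0\le S_{J,j}(y_f)\le\gamma_j$ if $J\subseteq R_f$. Also, $\alpha^jS_{J,j}\in\cP_{2j}$. The functions $u_{J,j}(f)=c_fG_J(y_f)^2S_{J,j}(y_f)$, defined on the whole cell, have all the stated properties.

\subsection*{Appendix C: Proof of Lemma \ref{lem:key}}

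The group has at most $M$ features. Multiplying all $\bH^f$ by one scalar, we may assume $1\le\sigma_f\le M$. We first prove three auxiliary lemmas.

For a subset $A$ of a cell, a \emph{quadrant} of $A$ is a set $\{f\in A:[\tau^-,\tau^+]\subseteq I_f\}$ with $\tau^-\le0\le\tau^+$. Put $s=1$ if the tracks start together, and $s=\ell$ otherwise. The next lemma adapts the argument of \cite{bohus} to all moment spaces at once.

\begin{lemma}\label{lem:disc}
For a subset $A$ of a cell, one can compute $\xi\in\{0,1\}^A$ such that every quadrant $Q$ of $A$, every $j\ge0$ and every $u\in V_j$ satisfy
\[
\Big|\sum_{f\in Q}(\xi_f-z_f)u(f)\Big|\le4(j+1)^2n_j\,s^2\ell\,\max_{f\in Q}|u(f)| .
\]
\end{lemma}

\begin{IEEEproof}
We work in rounds. Order the $m$ currently fractional features by increasing first frame. A \emph{block} is the set of features at positions $r2^k+1,\dots,(r+1)2^k$, where $r\ge0$, $0\le k<\ell$ and $(r+1)2^k\le m$. If the tracks start together, use instead a single block containing all $m$ features. Each feature lies in at most $s$ blocks. By binary expansion, the features that start no later than a given frame form a disjoint union of at most $s$ blocks.

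Order each block by decreasing last frame. For each $j$, cut it from the front into \emph{$j$-packets} of exactly $m_j=4(j+1)^2n_js$ features, leaving fewer than $m_j$ at the end. Match, simultaneously for all $j$, the sums $\sum z_fu(f)$ over each $j$-packet for $u\in V_j$. The number of functions matched is at most
\[
\sum_{j\ge0}\frac{sm}{m_j}\,n_j=\frac m4\sum_{j\ge0}\frac1{(j+1)^2}<\frac m2 .
\]
So each round at least halves $m$, and $\ell$ rounds make every coordinate integral.

In one round, the fractional features of $Q$ form a disjoint union of initial segments of at most $s$ blocks. They consist of whole $j$-packets and fewer than $sm_j$ other features. Each coordinate moves by at most one, so $\sum_Qz_fu(f)$ changes by at most $sm_j\max_Q|u|$. Summing over the rounds proves the claim.
\end{IEEEproof}

Call a finite sum $\sum_i\mu_iv_iv_i^\top$ \emph{tame} if $v_i\in\Z^d$ with $d\le165$, the $\mu_i$ are positive, and the number of terms and all of $\|v_i\|$, $\mu_i$ and $1/\mu_i$ are at most $M^{O(1)}$. The next two lemmas use the potential argument of \cite{cmp,wy}.

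\begin{lemma}\label{lem:growth}
The product of the nonzero eigenvalues of a tame sum lies between $M^{-O(1)}$ and $M^{O(1)}$. Suppose that $B_0\preceq B_1\preceq\cdots$ are partial sums of a tame sum and that $B_k\not\preceq(1+\theta_k)B_{k-1}$, with $0<\theta_k\le1$. Then $\sum_k\theta_k=O(\ell)$.
\end{lemma}

\begin{IEEEproof}
If the rank is $r$, the product equals $\sum_{|S|=r}\big(\prod_{i\in S}\mu_i\big)\det(v_i^\top v_{i'})_{i,i'\in S}$. These determinants are nonnegative integers, and at least one is positive. This gives the first claim.

At most $d$ steps of the chain increase the rank. In any other step, $B_k$ and $B_{k-1}$ have the same range. On this range, all eigenvalues of $B_{k-1}^{-1}B_k$ are at least $1$, and one exceeds $1+\theta_k\ge2^{\theta_k}$. The product thus grows by a factor of at least $2^{\theta_k}$. By the first claim, the steps at each fixed rank contribute $O(\ell)$ to $\sum_k\theta_k$.
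\end{IEEEproof}

\begin{lemma}\label{lem:reserve}
Let $A$ be a subset of the group, let $L\ge1$, and let $M^{-O(1)}\le\mu_f\le M^{O(1)}$ for $f\in A$. One can compute $Z\subseteq A$ with $\sum_{g\in Z}(1-z_g)=O(L\ell)$ such that, for all $f\in A\setminus Z$, $\tau\in I_f$ and $P\in\cP_8$,
\begin{equation}\label{eq:reserve}
\mu_fP(y_f)^2\le\frac1L\sum_{g\in Z:\ \tau\in I_g}(1-z_g)\,\mu_gP(y_g)^2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put the features with $z_f>1-1/M$ into $Z$. They contribute at most one to the sum. For the others, let $\psi_f=\sqrt{\mu_f}\,\phi_8(y_f)\in\R^{165}$, and scan them by decreasing last frame, starting from $B=0$. Whenever $L\psi_f\psi_f^\top\not\preceq B$, put $f$ into $Z$ and add $(1-z_f)\psi_f\psi_f^\top$ to $B$. Lemma \ref{lem:growth}, with $\theta=(1-z_f)/L$ at each addition, shows that these features contribute $O(L\ell)$. Then repeat the scan by increasing first frame, again from $B=0$.

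A feature $f\notin Z$ satisfied $L\psi_f\psi_f^\top\preceq B$ in both scans. Let $\tau\in I_f$. All tracks are intervals containing $0$. So if $\tau\ge0$, every feature preceding $f$ in the first scan is seen in frame $\tau$. If $\tau<0$, the same holds in the second scan. Evaluating the corresponding matrix inequality on the coefficient vector of $P$ gives \eqref{eq:reserve}.
\end{IEEEproof}

We now prove Lemma \ref{lem:key}.

\noindent{\it Step 1: Reduction to an envelope.} Let $A$ be a subset of a cell, and let $Z\subseteq A$ come from Lemma \ref{lem:reserve}. The choices of $A$, $\mu_f$ and $L$ are made below and do not depend on $\bx$. Apply Lemma \ref{lem:disc} to $A\setminus Z$ to obtain $\xi$. Fix $\bx$, write $h_f=h_f(\bx)$, and put
\[
W=\sum_{g\in Z}(1-z_g)h_g,\qquad Q_J=\{f\in A\setminus Z:J\subseteq R_f\},\qquad
\cE=\sum_{|J|=4}\max_{f\in Q_J}c_fG_J(y_f)^2 .
\]
Each $Q_J$ is a quadrant of $A\setminus Z$. Lemmas \ref{lem:expand} and \ref{lem:disc} give
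\begin{equation}\label{eq:error}
\Big|\sum_{f\in A\setminus Z}(\xi_f-z_f)h_f\Big|\le\sum_J\sum_j\Big|\sum_{f\in Q_J}(\xi_f-z_f)u_{J,j}(f)\Big|\le C_0s^2\ell\,\cE,
\end{equation}
where $C_0=\sum_j4(j+1)^2n_j\gamma_j$ is a finite absolute constant. We will partition each cell into $O(s^2)$ sets $A$, called \emph{classes}, on which
\begin{equation}\label{eq:envelope}
\cE\le C_1W/L
\end{equation}
for an absolute constant $C_1\ge1$.

\noindent{\it Step 2: Tracks that start together.} Let $A$ be the whole cell and take $\mu_f=c_f$. These numbers have the required size, by \eqref{eq:rows} and Lemma \ref{lem:growth}. If $\tau$ is the last frame occurring in $J$, then $J\subseteq R_g$ exactly when $\tau\in I_g$. By \eqref{eq:reserve} with $P=G_J$,
\[
\max_{f\in Q_J}c_fG_J(y_f)^2\le\frac1L\sum_{g\in Z:\ J\subseteq R_g}(1-z_g)u_{J,0}(g).
\]
Since $\sum_{J\subseteq R_g}u_{J,0}(g)\le h_g$, summing over $J$ gives $\cE\le W/L$.

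\noindent{\it Step 3: Classes for general tracks.} For an interval $I$ within the union of the tracks of the cell, let
\[
\Gamma(I)=\sum_{\tau\in I}\beta_\tau^{-\kappa}\phi_1(p_\tau)\phi_1(p_\tau)^\top,\qquad
C(I,y)=\sum_{i\in I\times\{1,2,3\}}a_i(y)a_i(y)^\top .
\]
The sum $\Gamma(I)$ is tame, since $|I|\le2M$ and $\|p_\tau\|\le2M$. Divide the possible last frames $\tau=0,1,\dots$ into consecutive \emph{epochs}. If the current epoch began at $\tau'$, the next begins at the first $\tau$ with $\Gamma([0,\tau])\not\preceq2\Gamma([0,\tau'])$. Divide the possible first frames $\tau=0,-1,\dots$ in the same way using $\Gamma([\tau,-1])$, which is zero for $\tau=0$. By Lemma \ref{lem:growth}, there are $O(\ell)$ epochs on each side.

A class consists of the features whose first and last frames lie in a given pair of epochs. There are $O(\ell^2)$ classes. Fix a nonempty class $A$, and let $I^\circ$ and $I^\bullet$ be the intersection and the union of its tracks. Adding the inequalities for the two sides gives $\Gamma(I^\bullet)\preceq2\Gamma(I^\circ)$.

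For fixed $y$ and $v$, each coordinate of $(y-p)\times v$ is an affine function of $p$. Thus $v^\top C(I,y)v$ is the sum of the quadratic form of $\Gamma(I)$ at three vectors that do not depend on $I$. It follows that
\begin{equation}\label{eq:core}
C(I^\circ,y)\preceq C(I_f,y)\preceq C(I^\bullet,y)\preceq2C(I^\circ,y)\qquad(f\in A,\ y\in\R^3).
\end{equation}
Write $C^\circ(y)=C(I^\circ,y)$. By \eqref{eq:core} and triangulability, $C^\circ(y_f)\succ0$. We take
\[
\mu_f=\omega_f\big/\big(\det C^\circ(y_f)\big)^2,
\]
which has the required size by Lemma \ref{lem:growth}.

\noindent{\it Step 4: Triangulation from the common frames.} Let $R^\circ=I^\circ\times\{1,2,3\}$. For $f\in A$, evaluate $a_i$ and $b_i$ at $y_f$. Let $\hat v$ minimize $\sum_{i\in R^\circ}(b_i-a_i^\top v)^2$, and put $r_i(f)=b_i-a_i^\top\hat v$ for $i\in R_f$. By Cramer's rule,
\begin{equation}\label{eq:respoly}
\omega_fr_i(f)^2=\mu_fP_i(y_f)^2,\qquad
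P_i=b_i\det C^\circ-a_i^\top\mathrm{adj}(C^\circ)\sum_{i'\in R^\circ}a_{i'}b_{i'}\in\cP_8 .
\end{equation}
The polynomial $P_i$ is the same for all features of the class.

Let $v^*$ minimize $\sum_{i\in R_f}(b_i-a_i^\top v)^2$, and let $m^*$ be the minimum. Since $t_{fi}\ge1$, \eqref{eq:rows} gives $\omega_fm^*\le h_f$. By the optimality of $\hat v$ on $R^\circ\subseteq R_f$ and Pythagoras' theorem,
\[
\sum_{i\in R^\circ}\big(a_i^\top(v^*-\hat v)\big)^2\le\sum_{i\in R^\circ}(b_i-a_i^\top v^*)^2\le m^* .
\]
By \eqref{eq:core}, the sum on the left is at most $2m^*$ when extended to $R_f$. The triangle inequality now gives
\begin{equation}\label{eq:glue}
\omega_f\sum_{i\in R_f}r_i(f)^2\le(1+\sqrt2)^2\omega_fm^*\le6h_f .
\end{equation}

\noindent{\it Step 5: Factoring the envelope.} For a three-element set $J'\subseteq I^\bullet\times\{1,2,3\}$, let $\delta_{J'}\in\cP_3$ be the determinant with rows $a_i^\top$, $i\in J'$. Let $J\subseteq R_f$. Column operations replace the last column of the determinant $G_J(y_f)$ by $(r_i(f))_{i\in J}$. Expanding along this column and using the Cauchy--Schwarz inequality, we get
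\[
c_fG_J(y_f)^2\le4\sum_{i\in J}\frac{\delta_{J\setminus\{i\}}(y_f)^2}{\Delta_f}\;\omega_fr_i(f)^2 .
\]
Consequently, $\cE\le4\big(\sum_{J'}X_{J'}\big)\big(\sum_iY_i\big)$, where
\[
X_{J'}=\max_{f\in A}\frac{\delta_{J'}(y_f)^2}{\Delta_f},\qquad
Y_i=\max_{f\in A\setminus Z:\ i\in R_f}\omega_fr_i(f)^2 .
\]
By \eqref{eq:reserve}, \eqref{eq:respoly} and \eqref{eq:glue},
\[
\sum_iY_i\le\frac1L\sum_{g\in Z}(1-z_g)\,\omega_g\sum_{i\in R_g}r_i(g)^2\le\frac{6W}{L}.
\]

For the other factor, consider the vectors $\phi_3(y_f)/\sqrt{\Delta_f}\in\R^{20}$, $f\in A$. Choose among them a basis of their span with maximum volume, indexed by $A_0\subseteq A$. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$. Hence $X_{J'}\le20\sum_{g\in A_0}\delta_{J'}(y_g)^2/\Delta_g$. The Cauchy--Binet formula, \eqref{eq:core} and \eqref{eq:rows} give
\[
\sum_{J'}\delta_{J'}(y_g)^2=\det C(I^\bullet,y_g)\le8\det C^\circ(y_g)\le8\Delta_g .
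\]
So $\sum_{J'}X_{J'}\le20^2\cdot8$, and \eqref{eq:envelope} holds with $C_1=4\cdot20^2\cdot8\cdot6$.

\noindent{\it Step 6: Summing over the classes.} Take $L=C_0C_1s^2\ell/\eta$. By \eqref{eq:error} and \eqref{eq:envelope}, the error of each class is at most $\eta W$ for every $\bx$. Summing over the classes gives \eqref{eq:keyA}.

By Lemma \ref{lem:cells}, the group has $O(\Lambda^3\ell s^2)$ classes. Each contributes $O(L\ell)=O(s^2\ell^2/\eta)$ to the first sum in \eqref{eq:keyB}. The features seen in a given frame form a quadrant, so Lemma \ref{lem:disc} with $u=1\in V_0$ shows that each class contributes $O(s^2\ell)$ to the second. Thus $K_0=O(\Lambda^3s^4\ell^3)$, which is the claim for both $s=1$ and $s=\ell$.

\subsection*{Appendix D: Proof of Theorem \ref{thm:main}}

\noindent{\it Case (i).} Fix a cell and a vector $\bx$. Let $h_f^{(j)}$ be the sum of the terms $u_{J,j'}(f)$ of \eqref{eq:expand} with $j'\le j$. The sets $R_f$ coincide, so $f\mapsto h_f^{(j)}$ belongs to $V_j$. Lemma \ref{lem:expand} gives
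\begin{equation}\label{eq:tail}
0\le h_f-h_f^{(j)}\le\bar\gamma_j\sum_Ju_{J,0}(f)\le\bar\gamma_jh_f .
\end{equation}
At stage $j$, let $S$ be the set of features that are still fractional after the raise. Each was raised by exactly $\bar\gamma_j$, so the raise increased $\sum z_fh_f$ by at least $\bar\gamma_j\sum_Sh_f$. Matching changes only the coordinates in $S$, each by at most one, and preserves $\sum z_fh_f^{(j)}$. By \eqref{eq:tail}, it decreases $\sum z_fh_f$ by at most $\bar\gamma_j\sum_Sh_f$. Thus no stage decreases this sum, and neither does the final rounding up. Since $\bx$ is arbitrary, the rounding is lossless.

Matching preserves $\sum z_f$. The first raise adds at most $N\bar\gamma_k\le1$ to it. The raise at a stage $j<k$ adds at most $n_{j+1}\bar\gamma_j$, and the final rounding adds at most $n_0$. The overhead of a cell is therefore at most the absolute constant $1+n_0+\sum_jn_{j+1}\bar\gamma_j$. There are $O(\Lambda^3)$ cells. Each $\Theta_\tau$ is $\Theta$ or empty, so the same bound holds for the frame overhead.

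\noindent{\it Case (ii).} For any group $\cG$, apply Lemma \ref{lem:key} with $\eta=1$ and select $Z\cup\{f:\xi_f=1\}$. By \eqref{eq:keyA}, the information changes by
\[
\sum_{g\in Z}(1-z_g)\bH^g+\sum_{f\in\cG\setminus Z}(\xi_f-z_f)\bH^f\succeq0 .
\]
By \eqref{eq:keyB}, the group adds at most $2K_0$ to the overhead of any frame. This includes its common frame, so it adds at most $2K_0$ to the total overhead. In case (ii), we use $\Theta$ as the only group.

\noindent{\it Case (iii).} The greedy algorithm for intervals finds frames $\tau_1<\dots<\tau_\nu$ that meet every track. The indices $r$ with $\tau_r\in I_f$ form a nonempty run of at most $M<2^\ell$ consecutive integers. Define the \emph{level} of $r$ as the largest $k\le\ell$ such that $2^k$ divides $r$. Assign each feature to an index of highest level in its run. This defines at most $\nu$ groups, so the rounding is lossless with total overhead at most $2\nu K_0$.

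A run assigned to an index $r$ of level $k$ lies in $(r-2^k,r+2^k)$. For $k<\ell$, this is because $r\pm2^k$ have higher level. For $k=\ell$, it follows from the length of the run. Hence a frame $\tau_{r'}$ sees features from at most two groups of each level. A track through an arbitrary frame $\tau$ also contains the nearest $\tau_{r'}$ on one side of $\tau$. So frame $\tau$ sees features from at most $4(\ell+1)$ groups, and the frame overhead is $O(\ell K_0)$.

\subsection*{Appendix E: Proof of Theorem \ref{thm:perf}}

The indicator vector of $\Phi^*$ is feasible for the relaxation, so $\rho(\bH(z^*))\le\rho(\bH(\Phi^*))$. Part (a) follows from Theorem \ref{thm:main} and monotonicity.

For $0<\theta\le1$, we have $\bH(\theta z)\succeq\theta\bH(z)$. In parts (b) and (c), the vector being rounded meets the budget $q-K$, so $\Phi$ meets the budget $q$. Taking $z=z^*$ and $\theta=1-K/q$ gives (b), because multiplying $X$ by $\theta$ divides $\rho_v(X)$ and $\rho_\lambda(X)$ by $\theta$ and adds $n\log(1/\theta)$ to $\rho_e(X)$. Taking $z$ identically one and $\theta=(q-K)/N'$ gives (c).

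\subsection*{Appendix F: Proof of Theorem \ref{thm:sparse}}

In case (i), choose $j=O(\log(2/\epsilon))$ with $\bar\gamma_j\le\epsilon/2$. On each cell, Carath\'eodory's theorem for cones gives weights $w\ge0$, at most $n_j$ of them nonzero, with $\sum w_fu(f)=\sum u(f)$ for all $u\in V_j$. By \eqref{eq:tail},
\[
(1-\bar\gamma_j)\sum h_f\le\sum w_fh_f\le(1-\bar\gamma_j)^{-1}\sum h_f .
\]
Summing over the cells proves the claim.

In the other cases, treat each group of Appendix D separately, starting from $w_f=1$. Let $\eta=\epsilon/(2\ell)$. Apply Lemma \ref{lem:key} to the matrices $w_f\bH^f$ with $w_f>0$, taking $z_f=1/2$. Keep the weights on $Z$, and replace the other weights by $2\xi_fw_f$. Do this $\ell$ times.

The nonzero weights stay in $[1,2M]$. After they are absorbed into $\sigma_f$, Assumption \ref{as:precision} holds with $M^2$ in place of $M$, which changes $K_0$ by a constant factor. By \eqref{eq:keyA}, the matrix $\sum w_f\bH^f$ after a round lies between $1-\eta$ and $1+\eta$ times its previous value. Since $(1-\eta)^\ell\ge1-\epsilon$ and $(1+\eta)^\ell\le1+\epsilon$, the final weights give the required approximation.

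By \eqref{eq:keyB}, a round turns a support of size $m$ into one of size at most $m/2+3K_0/\eta$. The final support of a group thus has size at most $1+6K_0/\eta=O(\Lambda^3\ell^8/\epsilon)$. Each frame sees features from $O(\ell)$ groups.

\subsection*{Appendix G: Proof of Theorem \ref{thm:lower}}

For each feature $f$, we exhibit a vector $\bx$ with
\begin{equation}\label{eq:needed}
\sum_{g\ne f}h_g(\bx)<\tfrac12h_f(\bx).
\end{equation}
Every lossless rounding of the constant vector $1/2$ must then contain $f$. In each scene, $\bx$ is zero outside one frame. We bound $h_g$ from above by taking $v=0$ in \eqref{eq:model}, and $h_f$ from below by keeping two frames.

In scene (a), let $x_f=e_3$. Then $h_g=0$ for $g\ne f$. Both bearings of $f$ are orthogonal to $e_3$, so $h_f\ge\min_v\big((1-v_3)^2+v_3^2\big)=1/2$.

In scene (b), let $x_\tau=e_1$ in the frame taken at $(4f,1,0)$. The bearings of $f$ from $(4f,\pm1,0)$ are orthogonal to $e_1$, so again $h_f\ge1/2$. On the other hand,
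\[
\sum_{g\ne f}h_g\le\sum_{g\ne f}\frac{1}{16(g-f)^2+1}<\frac{\pi^2}{48}<\frac14 .
\]

In scene (c), let $x_{f+1}=e_1$. Then $h_g=0$ for $g<f$. For $g>f$, we have $h_g\le\|y_g\times e_1\|^2/\|y_g\|^2=1/(16^g+1)$, and these terms sum to less than $16^{-f}/15$. Frames $1$ and $f+1$ have the same center, so
\[
h_f\ge\min_v\frac{\|y_f\times(e_1-v)\|^2+\|y_f\times v\|^2}{\|y_f\|^2}=\frac{1}{2(16^f+1)}\ge\frac{16^{-f}}{4}.
\]
Thus \eqref{eq:needed} holds in all three scenes.

\end{document}
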